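# The Computational Power of Parsimony: EXPTIME-Completeness of Convex Support Constraint Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A support constraint machine returns the smoothest vector of tasks compatible with a set of quantified constraints. We determine what such a machine can compute when the constraints are linear inequalities over $d$ Boolean features, and both $d$ and the number of tasks may grow. For every language in EXPTIME we construct constraint systems of polynomial size whose optimal first task is the $\pm1$ indicator of the language, up to an exponentially small error. This holds for every fixed scale mixture of Gaussian kernels, including the Matérn kernels. The constraints alone leave that task arbitrary.

Consequently, although learning is convex, evaluating the machine and recognizing its support constraints are EXPTIME-hard, so neither can be done in polynomial time. For computable kernels, in a sense made precise below, evaluation is EXPTIME-complete. For Gaussian kernels the transition from polynomial time to EXPTIME-completeness occurs at squared bandwidth $2/\ln d$, to leading order. We also prove EXPTIME-hardness for a single classifier learned from rules on open boxes with exponentially fine endpoints, under a Gaussian norm or a Sobolev norm of order equal to the dimension.

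**Keywords:** learning from constraints, support constraints, parsimonious inference, kernel machines, computational complexity.

## 1. Introduction

### 1.1 Motivations

Gnecco et al. (2015) developed a theory of agents that learn from universally quantified constraints by minimizing a parsimony index. The optimal solution, called the *body of the agent*, is expanded in terms of the reactions of the *support constraints*. Their work leaves two questions open.

The first is algorithmic. In several cases the expansion collapses to a small number of constraint-induced kernels, so that the quantifier need not be sampled. How far does this collapse extend?

The second closes their paper. The optimal solution satisfies constraints that do not follow logically from the premises. What kind of reasoning is this *parsimonious inference*?

For linear bilateral constraints $Af(x)=b(x)$, with $A$ of full row rank, both questions are easy: the solution is $A'(AA')^{-1}b(x)$, and it can be computed separately at each input (Gnecco et al. (2015), Section 4.3). We show that for the unilateral constraints $Af(x)\ge b(x)$, parsimonious inference has the full power of exponential time.

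### 1.2 Overview of the main results

All results concern the worst case, with the dimension as part of the input. In the first three, the features are Boolean and the number of tasks may grow.

- **Computational power (Theorem 9).** For every fixed scale mixture of Gaussians, polynomially many inequalities with small integer coefficients make the optimal solution compute any prescribed language in EXPTIME. The constraints may be hard, or penalized with weight at least one at each input. Every solution within a factor $2^{d^{1-\varepsilon}}$ of the optimum computes the same language on almost all inputs.
- **Support constraints and collapse (Corollary 10).** For these kernels and hard constraints, recognizing support constraints is EXPTIME-hard. Unless EXPTIME $\subseteq$ P/poly, near-optimal solutions have in general no efficiently evaluable representation, whatever the training time.
- **A bandwidth threshold (Theorem 12).** Let $\rho$ be the value of a Gaussian kernel at neighboring inputs. Inference takes polynomial time if $\rho\le d^{-1-\varepsilon}$. It is EXPTIME-complete if $d^{-1+\varepsilon}\le\rho\le1-d^{-O(1)}$.
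- **Propositional descriptions (Theorem 14).** Hardness persists for one task and rules $\pm F\ge1$ on open boxes with exponentially fine endpoints, under Gaussian or high-order Sobolev norms.

No constraint in our constructions relates two inputs, so information can travel only through the parsimony index. We multiply each unknown by a monomial, its *carrier*, chosen so that dependence on one prescribed bit is exponentially expensive while dependence on the other memory bits costs nothing extra. A parsimonious unknown ignores that bit, and so copies values from one input to another. This implements writing to memory.

Each copy has an exponentially small error, and a gate-by-gate simulation could double the error at every step. We therefore simulate the verifier of an interactive proof, for which the errors only add up.

### 1.3 Related literature

Constraints sampled on unsupervised data are treated in Diligenti et al. (2012), and a fragment of logic that then yields quadratic programs in Giannini et al. (2019). Gori and Melacci (2013) study the verification of new constraints by a trained machine. Giannini and Maggini (2019) give criteria for a constraint to be unnecessary on a given sample. Methods that avoid sampling include box kernels (Melacci and Gori (2013)) and the coverings of Aubin-Frankowski and Szabó (2022), which are designed for small or moderate dimension.

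For explicitly listed examples, Backurs et al. (2017) proved nearly quadratic lower bounds under the strong exponential time hypothesis. For quantified constraints, coNP-hardness of consistency is immediate from propositional logic. We know of no earlier unconditional superpolynomial lower bound in this setting.

Succinct descriptions often raise complexity exponentially (Papadimitriou and Yannakakis (1986)), as in probabilistic planning (Littman (1997)). Those descriptions specify how exponentially many variables interact, whereas here all interaction between inputs is fixed by the kernel.

Several of our tools are borrowed.

- Lemma 16 is a scaled-up form of the public-coin logarithmic-space proofs for P of Goldwasser et al. (2015). We prove it with the linearization of Shen (1992).
- The passage from such verifiers to linear inequalities is classical (Condon (1993)). Kalai et al. (2016) used proof systems to obtain hardness of approximate linear programming.
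- Replacing bits by parities to increase degree is a standard device.
- The tractable case of Theorem 12 uses a contraction argument in the manner of Dobrushin (1968).
- Theorem 14 uses the idea of the flat limit of kernels (Driscoll and Fornberg (2002)).

Section 2 sets up the problem and Section 3 proves the main theorem. Section 4 treats Gaussian bandwidths and box rules, and Section 5 lists open issues. Three technical lemmas are proved in the Appendix.

## 2. Learning from quantified linear constraints

### 2.1 Task space and parsimony index

Let $\mathcal X:=\{-1,1\}^d$, with Hamming distance $\Delta$, uniform average $\mathbb E$ and entrywise product $\circ$. A prime denotes transposition. We write $x_S:=\prod_{i\in S}x_i$ and $\hat h(S):=\mathbb E[h(x)x_S]$. The degree of $h$ is the largest $|S|$ with $\hat h(S)\ne0$.

**Definition 1** [KERNEL FAMILY] *A kernel family assigns to each $d$ a kernel*
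$$g(x-y)=\int\exp(-t\|x-y\|^2)\,d\nu_d(t),$$
*where $\nu_d$ is a probability measure on $(0,\infty)$. The family is* fixed *if $\nu_d$ does not depend on $d$.*

Fixed families include Gaussians of fixed bandwidth and Matérn kernels of fixed smoothness $\alpha$. The latter are the normalized Green functions of $(I-\nabla^2)^{d/2+\alpha}$.

Put $\theta:=(1-\exp(-4t))/2\in(0,1/2)$. On $\mathcal X$ the integrand equals $\prod_i(1-\theta+\theta x_iy_i)$, so
$$g(x-y)=\sum_S\lambda_{|S|}x_Sy_S,\qquad \lambda_k:=\int\theta^k(1-\theta)^{d-k}\,d\nu_d .$$
The numbers $\lambda_k$ decrease with $k$. The least squared norm of an extension of $h:\mathcal X\to\mathbb R$ in the reproducing kernel Hilbert space of $g$ is
$$\|h\|^2=\sum_S\hat h(S)^2/\lambda_{|S|}. \tag{1}$$
Since $g(0)=1$, we have $|h(x)|\le\|h\|$. The *parsimony index* of $f=[f_1,\dots,f_n]'$ is $\mathcal E(f):=\sum_j\|f_j\|^2$.

**Definition 2** [SMOOTHING CONDITION] *Let $0\le\beta<1$. A kernel family satisfies $(S_\beta)$ if there is $c>0$ such that, for all large $d$ and all $k\le d/\ln^2d$,*
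$$\lambda_{k+1}\le\exp(-cd^{-\beta})\,\lambda_k,\qquad 2^d\lambda_k\ge\exp(cd^{1-\beta}).$$
*It is* computable *if $\lambda_d\ge2^{-\mathrm{poly}(d)}$ and the $\lambda_k$ can be found to $t$ binary digits in time $2^{\mathrm{poly}(d,t)}$.*

By Lemma 15, every fixed family satisfies $(S_0)$ and the bound on $\lambda_d$. Each $\lambda_k$ is a finite Fourier sum of kernel values, so fixed Gaussian and Matérn kernels with rational parameters are computable.

### 2.2 Hard and soft constraints

**Definition 3** [LEARNING FROM A LINEAR SYSTEM] *A system $\mathcal C$ is a list of constraints*
$$\forall x\in\mathcal X:\quad Af(x)\ge b(x),$$
*with $b$ affine and all coefficients integer, which includes the bounds $-1\le f_j\le1$. A function satisfying them is* admissible*, and $\mathcal C$ is* consistent *if one exists. The* mismatch *of $f$ at $x$ is $v_f(x):=\sum_i\big(b_i(x)-(Af(x))_i\big)_+$. For a weight $W\in[1,\infty]$, we denote by $f^\star$ the minimizer of*
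$$\mathcal E_W(f):=\mathcal E(f)+W\sum_{x\in\mathcal X}v_f(x).$$

The value $W=\infty$ gives hard constraints. A finite $W$ gives soft constraints under the uniform distribution, with regularization parameter $2^{-d}/W$. For a consistent system, $f^\star$ exists and is unique by coercivity and strict convexity.

**Definition 4** [PARSIMONIOUS INFERENCE] *The input is a consistent system of hard constraints and a point $x_0\in\mathcal X$, with the promise that $|f_1^\star(x_0)|\ge1/2$. The output is the sign of $f_1^\star(x_0)$.*

We call such a problem EXPTIME-complete if it can be solved in time $2^{\mathrm{poly}}$ and every language in EXPTIME reduces to it in polynomial time. By contrast, deciding whether a consistent system logically entails $f_1(x_0)\ge0$ is a linear program in $n$ variables.

We shall use the fact that a convex quadratic program with rational data can be solved exactly in time polynomial in its length (Kozlov et al. (1980)).

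**Proposition 5** [UPPER BOUND] *For a computable kernel family, parsimonious inference can be solved in exponential time.*

**Proof.** Replace each $\lambda_k$ by a rational number in $[\lambda_k,(1+\delta)\lambda_k]$, and solve the resulting quadratic program in $n2^d$ variables. Its solution $\tilde f$ is admissible and satisfies $\mathcal E(\tilde f)\le(1+\delta)\mathcal E(f^\star)$. As $f^\star$ is the point of least norm in a convex set,
$$|\tilde f_1(x_0)-f_1^\star(x_0)|^2\le\mathcal E(\tilde f-f^\star)\le\mathcal E(\tilde f)-\mathcal E(f^\star)\le\delta n/\lambda_d .$$
Some $\delta=2^{-\mathrm{poly}}$ makes this less than $1/4$. ■

## 3. The computational power of support constraint machines

### 3.1 From programs to inequalities

**Definition 6** [PROGRAMS] *A program has a read-only input $w\in\{\pm1\}^\ell$ and a memory $u\in\{\pm1\}^s$. Each line $j$ has one of the types in the table below, with successor lines $j_1,j_2$. The program* verifies *$\phi:\{\pm1\}^\ell\to\{\pm1\}$ if the following holds when it starts at its first line, with any input and any memory. Every run halts, and the largest acceptance probability that a controller can achieve is $1$ if $\phi(w)=1$ and at most $1/2$ otherwise.*

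| Line $j$ | Action | Associated inequalities |
|---|---|---|
| accept | halt | $V_j\ge1$ |
| reject | halt | $V_j\ge-1$ |
| test $\xi$ | go to $j_1$ if the input or memory bit $\xi$ is $1$, else to $j_2$ | $V_j\ge V_{j_1}-(1-\xi)$ and $V_j\ge V_{j_2}-(1+\xi)$ |
| set $u_l:=e$ | write $e\in\{\pm1\}$ and go to $j_1$ | $V_j\ge V_{j_1}-(1-eu_l)$ |
| toss | go to $j_1$ or $j_2$ with equal probabilities | $2V_j\ge V_{j_1}+V_{j_2}$ |
| choose | go to $j_1$ or $j_2$, as the controller decides | $V_j\ge V_{j_1}$ and $V_j\ge V_{j_2}$ |

Fix two programs on the same memory that verify $\phi$ and $-\phi$. We may assume that each begins with the two lines "set $u_1:=1$" and "set $u_1:=-1$". Number all their lines $2,\dots,q$, and let $j_+$ and $j_-$ be the respective first lines.

Consider unknown functions $V_1,\dots,V_q$ of $(w,u)$. At every $(w,u)$, impose the inequalities in the table together with
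$$V_1\ge2V_{j_+}-1,\qquad -V_1\ge2V_{j_-}-1. \tag{2}$$
We say that $V$ is *$\eta$-blind* if, whenever line $j$ sets $u_l$, flipping $u_l$ changes $V_j$ by at most $\eta$.

**Lemma 7** [BLIND SOLUTIONS] *The following hold.*

*(i) There is a $0$-blind solution with values in $[-1,1]$ and $V_1=\phi(w)$.*

*(ii) If $V$ is $\eta$-blind and violates each inequality by at most $\eta$, then $\phi(w)V_1(w,u)\ge1-(4q2^s+3)\eta$ everywhere.*

*(iii) There is a solution with values in $[-1,1]$, not required to be blind, with $V_{j_+}=V_{j_-}=-1$.*

**Proof.** (i) Let $\pi_j(w,u)$ be the supremum of the acceptance probability from line $j$, and put $U_j:=2\pi_j-1$. Conditioning on the first step shows that $U_j$ is:

- the value of the selected successor, at a test;
- the mean of the successors' values, at a toss;
- their maximum, at a choice;
- the value of $U_{j_1}$ at the updated memory, at a set line.

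In the last case $U_j$ does not depend on the overwritten bit. The inequalities in the table follow, since each subtracted term is either $0$ or $2$. If $\phi(w)=1$, then $U_{j_+}=1$ and $U_{j_-}\le0$, so (2) holds with $V_1=1$. The other case is symmetric.

(ii) Suppose that every run from the configuration $(j,w,u)$ halts within $t$ steps. Then
$$V_j(w,u)\ge U_j(w,u)-(2t+1)\eta$$
by induction on $t$. Indeed, a test, toss or choice loses at most $\eta$. A set line loses at most $\eta$ in passing to the updated memory, and another $\eta$ in applying its inequality there.

A run from a first line cannot repeat a configuration, since otherwise some run would not halt. Hence $t\le q2^s$ there, and (2) gives the claim.

(iii) In each program give the first line the value $-1$, the second line the value $-u_1$, and all other lines the value $1$. ■

### 3.2 Carriers

Blindness compares different inputs, so it is not a constraint of the form allowed in Definition 3. We obtain it from a bound on the degree. Put $N:=\ell+s+q$ and $\Theta:=2^{2N+6}$, and choose integers
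$$m\ge\ell\ge1,\qquad k:=(s+1)m,\qquad d\ge2k .$$

Let $w(x)$ consist of the first $\ell$ features. Among the others select $2s+1$ disjoint blocks of size $m$, and denote the products of the features in these blocks by $y_0,y_1,\dots,y_s,\bar y_1,\dots,\bar y_s$. Encode the memory by
$$u_l(x):=y_l\bar y_l .$$
A *fiber* is a level set of $x\mapsto(w(x),u(x))$. Each fiber has probability $2^{-\ell-s}$.

We assign to each unknown a monomial $\chi_j$, its *carrier*:

- $\chi_1:=1$;
- $\chi_j:=y_0\prod_{1\le i\le s,\ i\ne l}y_i$ if line $j$ sets $u_l$;
- $\chi_j:=y_1\cdots y_s$ for all other lines.

Multiplication by $u_i$ exchanges $y_i$ and $\bar y_i$. Hence, for every line $j$ and every monomial $w_Ru_T$,
$$\deg(\chi_jw_Ru_T)=\begin{cases}|R|+(s+2)m&\text{if line $j$ sets some $u_l$ with $l\in T$,}\\ |R|+sm&\text{otherwise.}\end{cases} \tag{3}$$
The first value is at least $k+m$, and the second is at most $k$.

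We now define a system $\mathcal C$. It has tasks $f_1,\dots,f_q$, where $f_j$ is intended to equal $\chi_jV_j$. It also has auxiliary tasks that compute the monomials $\chi_j$, $u_l$ and $w_i$.

For each nonempty initial segment $S$ of the index set of one of these monomials, introduce a task $p_S$ with carrier $x_S$. Let $p_\emptyset$ be the constant $1$. If $i$ is the last element of $S$, impose
$$1+t_1p_S+t_2p_{S\setminus\{i\}}+t_1t_2x_i\ge0\qquad\text{for all }t_1,t_2\in\{\pm1\}. \tag{4}$$
For a monomial $\chi=x_S$ we write $p_\chi:=p_S$.

Each inequality of Section 3.1 has the form $\sum_ja_jV_j+a_0\xi\ge b$. It has at most three unknowns and one bit $\xi$, with $\sum_{j\ge1}|a_j|\le4$ and $|a_0|\le1$. For each such inequality, and each choice of signs $t_j$ for its unknowns, impose
$$\sum_j\big[a_jt_jf_j+|a_j|(1-t_jp_{\chi_j})\big]+a_0p_\xi\ge b. \tag{5}$$
Finally, bound all tasks by $\pm1$.

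The system has $n\le2Nd$ tasks and can be written in time $\mathrm{poly}(N,d)$. Each row involves at most seven tasks and one feature, with integer coefficients of modulus at most $5$.

**Proposition 8** [LOW DEGREE ENFORCES BLINDNESS] *The system $\mathcal C$ has the following properties.*

*(i) Some admissible $f$ has $f_1=\phi(w)$ and all tasks of degree at most $k$.*

*(ii) If $\mathbb Ev_f\le\eta$, and $|\hat f_j(S)|\le\eta$ whenever $2\le j\le q$ and $|S|\ge k+m$, then the mean of $|f_1-\phi(w)|$ over every fiber is at most $\Theta\eta$.*

*(iii) Every function $\mathcal X\to[-1,1]$ is the first task of an admissible $f$.*

*(iv) Let $r$ lie in the fiber of $(1,\dots,1)$. For every task put $f^r_j(x):=\chi_j(r)f_j(r\circ x)$, where $\chi_j$ is its carrier. Then $v_{f^r}(x)=v_f(r\circ x)$.*

**Proof.** Let $V$ be any solution of the inequalities of Section 3.1 with values in $[-1,1]$. Put $f_j:=\chi_jV_j$ and $p_S:=x_S$. The left side of (4) is then $(1+t_1x_S)(1+t_2x_{S\setminus\{i\}})\ge0$. The bracket in (5) equals $a_jV_j$ if $t_j=\chi_j(x)$, and equals $2|a_j|-a_jV_j\ge a_jV_j$ otherwise. So $f$ is admissible.

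With $V$ from Lemma 7(i), formula (3) gives (i). With $V$ from Lemma 7(iii), the inequalities (2) reduce to $|V_1|\le3$. The first task can then be changed freely within $[-1,1]$, which gives (iii).

(ii) The two rows of (4) with $t_1t_2=-x_i$ have total violation $|p_S-x_ip_{S\setminus\{i\}}|$. Summing over initial segments gives $|p_S(x)-x_S|\le v_f(x)$. Taking $t_j=\chi_j(x)$ in (5), we obtain
$$\sum_ja_j\chi_jf_j+a_0\xi\ge b-6v_f .$$
Define $V_j(w,u):=\mathbb E[\chi_jf_j\mid w,u]$ and $\bar\eta:=6\cdot2^{\ell+s}\eta$. Averaging over a fiber shows that $V$ violates each inequality by at most $\bar\eta$.

The coefficient of $w_Ru_T$ in $V_j$ is the Fourier coefficient of $f_j$ at the monomial $\chi_jw_Ru_T$. If line $j$ sets $u_l$ and $l\in T$, this has modulus at most $\eta$ by (3). Thus flipping $u_l$ changes $V_j$ by at most $2^{\ell+s}\eta$, and $V$ is $\bar\eta$-blind.

The bounds on $f_1$ give $|f_1-\phi|\le1-\phi f_1+2v_f$ at every point. By Lemma 7(ii), the mean of the right side over a fiber is at most $(4q2^s+4)\bar\eta\le\Theta\eta$.

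(iv) We have $\xi(r)=1$ for every input or memory bit $\xi$. The substitution therefore permutes the rows (5), through $t_j\mapsto t_j\chi_j(r)$. It permutes the rows (4) through $(t_1,t_2)\mapsto(t_1r_S,\,t_2r_{S\setminus\{i\}})$, and it permutes the two bounds on each task. ■

### 3.3 The optimal body of the agent

We regard a language as a function $L$ from $\pm1$ strings to $\{\pm1\}$.

**Theorem 9** [PARSIMONY COMPUTES EXPTIME] *Let $L\in\mathrm{EXPTIME}$ and $0<\varepsilon<1$. In time $\mathrm{poly}(\ell)$ one can construct a dimension $d$ and a consistent system $\mathcal C_\ell$, whose rows involve at most seven tasks and one feature and have coefficients of modulus at most $5$, with the following properties. Take any kernel family satisfying $(S_\beta)$ with $\beta<1-\varepsilon$, for instance any fixed family with $\beta=0$. Then, for all large $\ell$ and all $W\in[1,\infty]$:*

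*(i) $|f_1^\star(x)-L(x_1,\dots,x_\ell)|\le2^{-\ell}$ for every $x\in\mathcal X$.*

*(ii) If $\mathcal E_W(f)\le Q\,\mathcal E_W(f^\star)$, where $Q:=2^{d^{1-\beta-\varepsilon}}$, then for every $w$ the mean of $|f_1-L(w)|$ over the inputs beginning with $w$ is at most $2^{-\ell}$.*

*(iii) Every function $\mathcal X\to[-1,1]$ is the first task of an admissible $f$.*

**Proof.** Lemma 16 provides programs of polynomial size that verify $L$ and $-L$ on strings of length $\ell$. Fix an integer $\kappa\ge2/\varepsilon$, and apply Section 3.2 with
$$d:=N^{2\kappa},\qquad m:=N^{2\kappa-2}.$$
Then $m\ge d^{1-\varepsilon/2}$ and $N\le d^{\varepsilon/4}$. Moreover $k+m\le d/N\le d/\ln^2d$ for large $\ell$. Item (iii) is Proposition 8(iii).

By Proposition 8(i), formula (1) and Parseval's identity, $\mathcal E_W(f^\star)\le n/\lambda_k$. Let $f$ be as in (ii). Using $W\ge1$ and $(S_\beta)$, we get
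$$\mathbb Ev_f\le\frac{Qn}{2^d\lambda_k}\le Qn\exp(-cd^{1-\beta}),$$
and, for $|S|\ge k+m$,
$$\hat f_j(S)^2\le Qn\,\frac{\lambda_{k+m}}{\lambda_k}\le Qn\exp(-cd^{1-\beta-\varepsilon/2}).$$
Since $1-\beta-\varepsilon/2>\varepsilon/2$, each of $\ln Q$, $\ln n$ and $N$ is $o(d^{1-\beta-\varepsilon/2})$. For large $\ell$, Proposition 8(ii) therefore applies with $\eta=2^{-\ell}/\Theta$. The mean of $|f_1-L(w)|$ is thus at most $2^{-\ell}$ on every fiber, which proves (ii).

The map $f\mapsto f^r$ of Proposition 8(iv) changes only the signs of Fourier coefficients, and it preserves the total mismatch. So it preserves $\mathcal E_W$, and by uniqueness it fixes $f^\star$. Since $\chi_1=1$ and the maps $x\mapsto r\circ x$ act transitively on each fiber, $f_1^\star$ is constant on fibers. The bound on fiber means now gives (i). ■

### 3.4 Support constraints and the collapse of dimensionality

A constraint is a *support constraint* if its reaction is not identically zero (Gnecco et al. (2015), Definition 26). Multipliers need not be unique, but two cases are unambiguous. A constraint that holds strictly at every input is not a support constraint. A constraint whose removal lowers the optimal index is one.

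**Corollary 10** [INTRACTABILITY] *Let the kernel family satisfy $(S_\beta)$, let $0<\varepsilon<1-\beta$, and put $Q=2^{d^{1-\beta-\varepsilon}}$. For consistent systems of hard constraints, the following hold.*

*(i) Parsimonious inference is EXPTIME-hard. It is EXPTIME-complete if the family is computable.*

*(ii) It is EXPTIME-hard to distinguish a constraint that holds strictly everywhere at the optimum from one whose removal divides the optimal index by more than $Q$.*

*(iii) For some $c>0$, neither problem can be solved deterministically in time $O(2^{M^c})$ on inputs of length $M$.*

*(iv) Suppose that every consistent system has an admissible $f$ with $\mathcal E(f)\le Q\,\mathcal E(f^\star)$ whose first task is computed within $1/2$ by a Boolean circuit of polynomial size. Then $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$.*

**Proof.** (i) Query $\mathcal C_\ell$ at $(w,1,\dots,1)$, and use Theorem 9(i) and Proposition 5.

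(ii) Add to $\mathcal C_\ell$ the constraint
$$f_1(x)+\sum_{i\le\ell}(1-w_ix_i)\ge0 .$$
It requires $f_1\ge0$ on the inputs beginning with $w$, and holds strictly elsewhere. The enlarged system is consistent by Theorem 9(iii). If $L(w)=1$, the old optimum satisfies the new constraint strictly. If $L(w)=-1$, Theorem 9(ii) shows that every solution of the enlarged system has index greater than $Q$ times the old optimum.

(iii) By the time hierarchy theorem (Hartmanis and Stearns (1965)), some $L\in\mathrm{EXPTIME}$ cannot be decided in time $O(2^\ell)$. The reductions produce inputs of length at most $\ell^a$ for a constant $a$. Take $c=1/(2a)$.

(iv) For each $w$, the sign of the circuit differs from $L(w)$ on at most a fraction $2^{1-\ell}$ of the suffixes, by Theorem 9(ii). The majority over three independent suffixes errs with probability at most $12\cdot4^{-\ell}$. By a union bound, for large $\ell$ some fixed triple works for all $w$. ■

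Item (iv) covers every expansion in polynomially many efficiently computable constraint-induced kernels with coefficients of polynomial length, however it is found.

**Remark 11** *For a fixed family, the factor $2^{d^{1-\varepsilon}}$ cannot be raised to $2^{O(d)}$.* Let $f^0(x)$ be the shortest vector satisfying the constraints at $x$. It can be evaluated in polynomial time, and
$$\mathcal E(f^0)\le\frac{\mathbb E|f^0|^2}{\lambda_d}\le\frac{\mathbb E|f^\star|^2}{\lambda_d}\le\frac{\lambda_0}{\lambda_d}\,\mathcal E(f^\star)\le2^{O(d)}\mathcal E(f^\star).$$

## 4. Case studies

### 4.1 The bandwidth of the Gaussian kernel

On $\mathcal X$, the Gaussian kernel of bandwidth $\sigma$ equals $\rho^{\Delta(x,y)}$, where $\rho=\exp(-2/\sigma^2)$. The next theorem places the threshold at $\rho=d^{-1+o(1)}$, that is, at $\sigma^2\sim2/\ln d$.

**Theorem 12** [BANDWIDTH THRESHOLD] *Let $\rho_d\in(0,1)$ be rational and computable in time $\mathrm{poly}(d)$.*

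*(i) If $d^{-\beta}\le\rho_d\le1-d^{-c}$ for all large $d$, with constants $0<\beta<1$ and $c>0$, then parsimonious inference is EXPTIME-complete.*

*(ii) If $\rho_d\le d^{-\beta}$ for all large $d$, with a constant $\beta>1$, then for consistent hard constraints $f^\star(x_0)$ can be computed within $\delta\in(0,1)$ in time polynomial in the input length and $1/\delta$.*

**Proof.** Item (i) follows from Lemma 15(ii) and Corollary 10.

(ii) For bounded $d$ we solve the full quadratic program, so assume that $d$ is large. The Gram matrix is a tensor power of a $2\times2$ matrix, and its inverse has entries $(1-\rho^2)^{-d}(-\rho)^{\Delta(x,y)}$. Thus $f^\star$ minimizes
$$\sum_{x,y}(-\rho)^{\Delta(x,y)}f(x)'f(y). \tag{6}$$
Let $\Pi_x$ be the Euclidean projection onto the polytope of values allowed at $x$. Optimality in the variable $f(x)$ gives
$$f(x)=\Pi_x\Big(-\sum_{y\ne x}(-\rho)^{\Delta(x,y)}f(y)\Big). \tag{7}$$

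Let $B$ be the Hamming ball of radius $t$ around $x_0$. Let $\tilde f$ minimize (6) among the functions that vanish outside $B$ and satisfy the constraints in $B$. It also satisfies (7) in $B$.

Put $h(x):=|f^\star(x)-\tilde f(x)|$. Outside $B$ we have $h\le\sqrt n$. Inside $B$, since projections are nonexpansive,
$$h(x)\le\sum_{y\ne x}\rho^{\Delta(x,y)}h(y).$$
Let $\omega:=d^{\beta-1}/2>1$ and $H:=\max_xh(x)\omega^{-\Delta(x,x_0)}$. For $x\in B$, the triangle inequality gives
$$h(x)\omega^{-\Delta(x,x_0)}\le H\big((1+\rho\omega)^d-1\big)\le H\big(\exp(1/2)-1\big)\le\tfrac23H .$$
So either $H=0$ or the maximum is attained outside $B$. In both cases $h(x_0)\le\sqrt n\,\omega^{-t-1}$.

Take the least $t\ge0$ that makes this bound at most $\delta$. For large $d$ we have $\omega\ge d^{(\beta-1)/2}$, and so
$$|B|\le d^{2t}\le(\sqrt n/\delta)^{4/(\beta-1)}.$$
Hence $\tilde f$ solves a convex quadratic program of polynomial size. ■

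The optimal index in Theorem 9 is exponentially large. For hard constraints with coefficients written in binary, hardness does not depend on this.

**Proposition 13** [BOUNDED PARSIMONY INDEX] *For the Gaussian kernel with $\sigma^2=d$, parsimonious inference is EXPTIME-hard even for systems with $\mathcal E(f^\star)\le3$, when coefficients of polynomial bit length are allowed.*

**Proof.** This family satisfies $(S_0)$ by Lemma 15(ii). Also $\lambda_0=((1+\rho)/2)^d\ge\rho^{d/2}=\exp(-1)$.

Given $w_0$, replace each test of an input bit by the jump that $w_0$ dictates. The two programs now verify the constant $\phi=L(w_0)$ and its negative. Build $\mathcal C$ as in Theorem 9.

Choose an integer $Z$ with $4n/\lambda_k\le Z^2\le32n/\lambda_k$, and substitute $f_j=Z\tilde f_j$ for every task except the first. The index of the new system is
$$\|f_1\|^2+Z^{-2}\sum_{j>1}\|f_j\|^2 .$$
By Proposition 8(i), its minimum is at most $1/\lambda_0+1/4<3$. At the minimizer, therefore, $\hat f_j(S)^2\le96n\lambda_{k+m}/\lambda_k$ for $j>1$ and $|S|\ge k+m$. The maps $f\mapsto f^r$ still preserve the index. The proof of Theorem 9 now gives $|f_1^\star-L(w_0)|\le2^{-\ell}$ everywhere. ■

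### 4.2 Learning from propositional descriptions

We turn to one classifier $F:\mathbb R^D\to\mathbb R$ and rules $\pm F\ge1$ on open boxes. Gnecco et al. (2015, Section 4.2) obtain a finite expansion for the soft version of this problem under a sign consistency assumption. We make no such assumption.

Let $\mathcal H_D$ be either the space of the Gaussian kernel with $\sigma=1$, or $\mathcal W^{D,2}(\mathbb R^D)$ with the norm $\|(I-\nabla^2)^{D/2}F\|_{L^2}$. By Lemma 17, there is an integer $\Lambda=2^{\mathrm{poly}(D)}$ such that
$$\sup|\partial^\alpha F|\le\Lambda\|F\|\quad(|\alpha|\le D/4),\qquad \big\|z_S\exp(-|z|^2/2)\big\|\le\Lambda\quad\text{for all }S. \tag{8}$$

**Theorem 14** [BOX RULES] *Let $L\in\mathrm{EXPTIME}$. In time $\mathrm{poly}(\ell)$ one can construct a dimension $D$, open boxes $\mathcal B_i^\pm\subset\mathbb R^D$ with rational endpoints written in binary, and rationals $R,\gamma_0>0$. From each $w\in\{\pm1\}^\ell$ one can compute in polynomial time a point $z_w$, such that the following hold.*

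*(i) Some $F\in\mathcal H_D$ with $\|F\|\le R$ satisfies all the rules $\pm F\ge1$ on $\mathcal B_i^\pm$.*

*(ii) Every $F$ that satisfies the rules and has $\|F\|\le2^DR$ obeys $L(w)F(z_w)\ge1$ for all $w$.*

*(iii) For $0<\gamma\le\gamma_0$, the minimizer of*
$$\gamma\|F\|^2+\sum_{i,\pm}\frac1{\mathrm{vol}(\mathcal B_i^\pm)}\int_{\mathcal B_i^\pm}(1\mp F)_+$$
*obeys $L(w)F(z_w)\ge1/2$ for all $w$.*

*In particular, evaluating the optimal classifier is EXPTIME-hard, both for hard rules and for soft rules with $\gamma$ written in binary.*

**Proof.** We realize the tasks of Section 3.2 as partial derivatives of $F$.

*Construction.* Take the system $\mathcal C$ for $\phi=L$, with $m=\ell$ and $d=4(k+2)$, and put $D:=d+1+n$. Each row involves at most one feature. So $\mathcal C$ can be written as
$$a_i'f(x)\ge b_i\quad\text{for }x\in\Gamma_i,\qquad i=1,\dots,I,$$
where $\Gamma_i$ is $\mathcal X$ or a half $\{x_j=\pm1\}$ of it, $\|a_i\|_1\le9$ and $|b_i|\le5$. Add the trivial row $a_0=0$, $b_0=0$, $\Gamma_0=\mathcal X$.

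Define, in this order,
$$\eta:=\frac{2^{-d}}{32I\Theta},\qquad K:=2^{D+d+2}(n+1)\Lambda^2,\qquad\delta:=\frac{\eta}{225DK},$$
$$R:=\frac{2^{d+2}(n+1)\Lambda}{\eta\,\delta^{2k+1}},\qquad r:=\frac1{D\Lambda R}.$$
All these numbers have polynomial length. For $x\in[-1,1]^d$ and $c=(c_0,\dots,c_n)$, put
$$z(x,c):=(\delta x,\ \delta^{2k+1}c_0,\ \delta^{k+1}c_1,\dots,\delta^{k+1}c_n).$$

Let $c^{(i)}:=(\eta-b_i,\,a_i)$, so that $\|c^{(i)}\|_1\le15$. The box $\mathcal B_i^\pm$ is the open $r$-neighborhood, in the maximum norm, of
$$\{z(x,\pm c^{(i)}):x\in\operatorname{conv}\Gamma_i\}. \tag{9}$$
Finally, $z_w:=z\big((w,1,\dots,1),(0,1,0,\dots,0)\big)$.

(i) Extend the solution $f$ of Proposition 8(i) multilinearly. Let $P$ be the polynomial on $\mathbb R^D$ defined by
$$P(z(x,c))=c_0+\sum_{j=1}^nc_jf_j(x).$$
It has at most $(n+1)2^d$ monomials, all multilinear, with coefficients of modulus at most $\delta^{-2k-1}$. By (8), the function $F:=(4/\eta)P\exp(-|z|^2/2)$ has norm at most $R$.

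On the set (9), multilinearity gives $\pm P\ge\eta$. Also $|z|\le1$ there, so $\pm F\ge2$. By (8), $F$ is $(1/r)$-Lipschitz in the maximum norm. Hence $\pm F\ge1$ on $\mathcal B_i^\pm$.

(ii) Since $k+2\le D/4$, all derivatives of $F$ of order at most $k+2$ are bounded by $K/(\eta\delta^{2k+1})$. Define
$$G(x)=(G_0(x),\dots,G_n(x)):=\eta\,\nabla_cF(z(x,c))\big|_{c=0},\qquad G_*:=G_0(1,\dots,1).$$
For $x\in\mathcal X$ we have three estimates:
$$\big|F(z(x,c))-F(z(x,0))-c'G(x)/\eta\big|\le\frac{225K\delta}{2\eta}\le\frac12\qquad(\|c\|_1\le15), \tag{10}$$
$$|G_0(x)-G_*|\le2dK\delta\le\eta/2, \tag{11}$$
$$|\hat G_j(S)|\le K\delta\le\eta/2\qquad(j\ge1,\ |S|>k). \tag{12}$$

Estimate (10) is Taylor's formula, and (11) is the mean value theorem. For (12), choose $k+1$ indices in $S$. The coefficient $\hat G_j(S)$ is a signed average of the corresponding iterated half-differences of $G_j$. Each of these is bounded by the supremum of the mixed derivative of $G_j$ in those variables, which is at most $\eta\delta^{2k+2}\cdot K/(\eta\delta^{2k+1})=K\delta$.

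By (10), the two rules with index $i$ give
$$(c^{(i)})'G(x)\ge\eta\big(\tfrac12+|F(z(x,0))|\big)\qquad(x\in\Gamma_i). \tag{13}$$
For $i=0$ this reads $G_0(x)\ge\frac12+|F(z(x,0))|$. In particular $G_*\ge1/2$, and (11) gives $|G_0/G_*-1|\le\eta$.

Put $f:=(G_1,\dots,G_n)/G_*$. By (13), on $\Gamma_i$,
$$a_i'f\ge(b_i-\eta)\,G_0/G_*\ge b_i-7\eta .$$
Together with (12), this lets us apply Proposition 8(ii) with $7I\eta$ in place of $\eta$. A fiber has at most $2^d$ points, so $|f_1(x)-L(w(x))|\le2^d\cdot7I\Theta\eta\le1/4$ for every $x$. Applying (10) at $z_w$, with $x=(w,1,\dots,1)$, we conclude that
$$L(w)F(z_w)\ge\frac{3G_*}{4\eta}-G_0(x)\ge G_*\Big(\frac3{4\eta}-2\Big)\ge1 .$$

(iii) Put $\gamma_0:=(r/4)^D/(8R^2)$. Comparison with (i) shows that the minimizer has $\|F\|\le R$ and total penalty at most $\gamma R^2$.

Suppose that $\pm F<1/2$ at some point of $\mathcal B_i^\pm$. Then $\pm F<3/4$ within distance $r/4$ of that point. The sides of the box have lengths between $2r$ and $1$, so the penalty is at least $(r/4)^D/4>\gamma R^2$, a contradiction. Thus $2F$ satisfies the rules, and (ii) applies to it. ■

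## 5. Conclusions and open issues

For quantified linear inequalities and any fixed computable scale mixture of Gaussians, parsimonious inference has exactly the power of exponential time. The parsimony principle is essential to this computation, since the premises alone say nothing about the conclusion. Convexity and a representer theorem therefore do not guarantee efficient learning. Neither constraint-induced kernels nor fixed-point iterations can solve this whole class of problems in polynomial time.

Our instances have an exponentially large index or require exponentially accurate satisfaction of the constraints. The results do not cover a polynomially bounded index combined with an inverse-polynomial tolerance.

Three issues remain open.

1. What is the complexity inside the critical window $\rho=d^{-1+o(1)}$?
2. Does Theorem 14 hold for boxes with endpoints on a grid of polynomial size?
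3. Is parsimonious inference EXPTIME-hard for the convex Łukasiewicz fragment of Giannini et al. (2019)? Our toss inequalities use averaging, for which that fragment has no connective.

## Appendix A. Technical lemmas

**Lemma 15** *(i) A fixed kernel family satisfies $(S_0)$ and $\lambda_d\ge2^{-O(d)}$.*

*(ii) Let $0\le\beta<1$ and $c_1,c_2>0$. A Gaussian family with $c_1d^{-\beta}\le\rho_d\le1-d^{-c_2}$ for all large $d$ satisfies $(S_\beta)$ and $\lambda_d\ge2^{-O(d\ln d)}$.*

**Proof.** (i) Choose $0<a<b<\bar b<1/2$ such that $\theta\in[a,b]$ has probability $p>0$. Then $\lambda_d\ge pa^d$. Uniformly for $k\le d/\ln^2d$,
$$\lambda_k\ge pa^k(1-b)^d=(1-b)^d\exp(-o(d)).$$
Since $2(1-b)>1$, this gives the second inequality of $(S_0)$.

Splitting the integral at $\theta=\bar b$ and using $\theta<1-\theta$, we get
$$\lambda_{k+1}\le\frac{\bar b}{1-\bar b}\,\lambda_k+(1-\bar b)^d=\Big(\frac{\bar b}{1-\bar b}+o(1)\Big)\lambda_k .$$
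This gives the first inequality, because $\bar b/(1-\bar b)<1$.

(ii) Here $2^d\lambda_k=(1-\rho)^k(1+\rho)^{d-k}$, which gives the bound on $\lambda_d$. The ratio of consecutive terms is $(1-\rho)/(1+\rho)\le\exp(-2\rho)$. Moreover $\ln(1+\rho)\ge\rho/2$ and $-\ln(1-\rho)=O(\rho\ln d)$. Hence $\ln(2^d\lambda_k)\ge\rho d/4$ for large $d$ and $k\le d/\ln^2d$. ■

The next lemma is essentially due to Goldwasser et al. (2015). We include a proof for completeness.

**Lemma 16** *For $L\in\mathrm{EXPTIME}$, a program verifying $L$ on $\{\pm1\}^\ell$ can be constructed in time $\mathrm{poly}(\ell)$.*

**Proof.** For a suitable $r=\mathrm{poly}(\ell)$, a Turing machine deciding $L$ can be run as a radius-one cellular automaton on a ring of $2^r$ cells, over a fixed alphabet. Initially all but the first $\ell$ cells are blank. At time $2^r$, cell $0$ holds the symbol *yes* exactly when $L(w)=1$.

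*Arithmetization.* Embed the alphabet in the field $\mathbb F=\mathbb F_2[X]/(X^{2\cdot3^a}+X^{3^a}+1)$, whose size is fixed below. Extend the local rule by interpolation to a polynomial $\Psi$ of constant degree.

Index the cells by $\{0,1\}^r$, and let $Q_t:\mathbb F^r\to\mathbb F$ be the multilinear extension of the configuration at time $t$. Given $w$, the polynomial $Q_0$ can be evaluated in polynomial time, since only $\ell$ cells are not blank. On $\{0,1\}^r$, the maps
$$z^+_i:=z_i+\prod_{j<i}z_j,\qquad z^-_i:=z_i+\prod_{j<i}(1+z_j)$$
add and subtract one modulo $2^r$. Define
$$R_{t,0}(z):=\Psi\big(Q_t(z^-),Q_t(z),Q_t(z^+)\big),$$
$$R_{t,i}(z):=(1+z_i)\,R_{t,i-1}(z)\big|_{z_i=0}+z_i\,R_{t,i-1}(z)\big|_{z_i=1}\qquad(1\le i\le r).$$
The second operation replaces every positive power of $z_i$ by $z_i$. It does not raise the degree or change the values on $\{0,1\}^r$. Hence $R_{t,r}=Q_{t+1}$.

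Listing these polynomials in order gives $P_0=Q_0,P_1,\dots,P_H$, with $H=(r+1)2^r$ and degrees at most some $J=O(r^2)$. Each value $P_h(z)$ is determined by the values of $P_{h-1}$ at three points. Those points, and the rule combining the values, are computable in polynomial time from $(h,z)$. Choose $\mathbb F$ to contain the alphabet, with $4JH\le|\mathbb F|\le2^{\mathrm{poly}(\ell)}$.

*The program.* It stores a triple $(h,z,v)$, read as the claim $P_h(z)=v$, and initializes it to $(H,0,\textit{yes})$. While $h>0$, it does the following.

1. It computes a curve $\zeta$ of degree at most two that passes through the three points at fixed distinct parameters $\tau_1,\tau_2,\tau_3\in\mathbb F$.
2. It lets the controller write a univariate polynomial $\psi$ of degree at most $2J$.
3. It rejects unless $\psi(\tau_1),\psi(\tau_2),\psi(\tau_3)$ combine to give $v$.
4. It tosses a uniform $\tau\in\mathbb F$ and replaces the claim by $(h-1,\zeta(\tau),\psi(\tau))$.

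At $h=0$ it checks the claim directly. Every run halts.

If the initial claim is true, the choices $\psi=P_{h-1}(\zeta(\cdot))$ lead to certain acceptance. If a claim is false, any $\psi$ that passes step 3 differs from $P_{h-1}(\zeta(\cdot))$. The next claim is then true with probability at most $2J/|\mathbb F|$. So a false initial claim is accepted with probability at most $2JH/|\mathbb F|\le1/2$.

The deterministic steps are uniform circuits of polynomial size, and each gate takes a bounded number of test and set lines. Steps 2 and 4 use polynomially many choose, toss and set lines. ■

**Lemma 17** *Both spaces $\mathcal H_D$ of Section 4.2 satisfy (8) with $\Lambda=2^{O(D\ln(D+1))}$.*

**Proof.** In the Gaussian space, the functions $z^\alpha\exp(-|z|^2/2)/\sqrt{\alpha!}$ are orthonormal. The functional $F\mapsto\partial^\alpha F(z)$ has squared norm $\prod_i(2\alpha_i-1)!!\le(2|\alpha|)^{|\alpha|}$. This gives both bounds.

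In the Sobolev space, Fourier inversion and the Cauchy–Schwarz inequality show that $\partial^\alpha F$ is continuous for $|\alpha|\le D/4$, with
$$|\partial^\alpha F|^2\le\|F\|^2\int_{\mathbb R^D}(1+|\xi|^2)^{-3D/4}d\xi\le\|F\|^2\Big(\int_{\mathbb R}(1+t^2)^{-3/4}dt\Big)^D .$$
The squared norm of $z_S\exp(-|z|^2/2)$ is
$$\int_{\mathbb R^D}(1+|\xi|^2)^D\,\xi_S^2\exp(-|\xi|^2)\,d\xi\le\int_{\mathbb R^D}(1+|\xi|^2)^{2D}\exp(-|\xi|^2)\,d\xi=2^{O(D\ln(D+1))}.\qquad ■$$

## References

P.-C. Aubin-Frankowski and Z. Szabó. Handling hard affine SDP shape constraints in RKHSs. *J. of Machine Learning Research*, 23, 2022.

A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *Advances in Neural Information Processing Systems*, 2017.

A. Condon. The complexity of space bounded interactive proof systems. In *Complexity Theory: Current Research*. Cambridge University Press, 1993.

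M. Diligenti, M. Gori, M. Maggini, and L. Rigutini. Bridging logic and kernel machines. *Machine Learning*, 86:57–88, 2012.

R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications*, 13:197–224, 1968.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*, 43:413–422, 2002.

F. Giannini, M. Diligenti, M. Gori, and M. Maggini. On a convex logic fragment for learning and reasoning. *IEEE Trans. on Fuzzy Systems*, 27:1407–1416, 2019.

F. Giannini and M. Maggini. Conditions for unnecessary logical constraints in kernel machines. In *Lecture Notes in Computer Science*, vol. 11728. Springer, 2019.

G. Gnecco, M. Gori, S. Melacci, and M. Sanguineti. Foundations of support constraint machines. *Neural Computation*, 27:388–480, 2015.

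S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for Muggles. *J. of the ACM*, 62(4), article 27, 2015.

M. Gori and S. Melacci. Constraint verification with kernel machines. *IEEE Trans. on Neural Networks and Learning Systems*, 24:825–831, 2013.

J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Trans. of the American Mathematical Society*, 117:285–306, 1965.

Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *Proc. Innovations in Theoretical Computer Science*, 2016.

M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20:223–228, 1980.

M. L. Littman. Probabilistic propositional planning: Representations and complexity. In *Proc. AAAI*, pages 748–754, 1997.

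S. Melacci and M. Gori. Learning with box kernels. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 35:2680–2692, 2013.

C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71:181–185, 1986.

A. Shen. IP = PSPACE: Simplified proof. *J. of the ACM*, 39:878–880, 1992.
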